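# Optimal Compression of Votes of Conditional Maximum Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A vote of conditional maximum entropy models is cheap to train in parallel but expensive to store. We ask how closely $s$ models can reproduce the averaged probabilities of arbitrarily many, with no restriction on the dimension or the number of labels. The answer depends on the *spread* $b$ of the vote, the radius of its weight vectors times the diameter of its features. We prove that the worst-case Kullback–Leibler error is $s^{-1-\alpha(b)+o(1)}$ and characterize $\alpha(b)$. The exponent has a sharp transition: $\alpha(b)=1$ if and only if $b\le\pi$, and $\pi/b\le\alpha(b)\le 5.83/b$ beyond that point. Thus the classical sampling rate $1/s$ can be improved polynomially at every spread, uniformly in the dimension. A parameter-free procedure that only discards and reweights voters attains the optimal exponent. Fitting entirely new models cannot improve it, even with two labels.

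## 1 Introduction

Conditional maximum entropy (maxent) models can be trained on $p$ machines with almost no communication, by fitting one model on each machine and combining the results. Mann et al. [18] studied two ways of combining them. The mixture weight method averages the weight vectors. The majority vote method keeps all $p$ models and averages either their decisions or their conditional probabilities. Much of the later theory concerns the first method [21, 23].

The obstacle to the second method is its size. In dimension $N$, a vote takes $O(pN)$ memory and prediction time. For four of the seven data sets in [18], no results are reported for the vote because it did not fit in memory. How many of these $p$ models does the vote really need? We study this question for the vote that averages probabilities, in the setting of the analysis in [18], where norms are bounded and the dimension is not.

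Ensemble compression is common in practice [5, 11, 13]. The standard guarantee comes from sampling or greedy selection: $s$ models achieve a squared error or Kullback–Leibler divergence of $O(1/s)$ [3, 16]. The improvements of Makovoz [17] and of Siegel and Xu [22], and the coresets of Karnin and Liberty [14], have exponents or constants that deteriorate with the dimension. For averages of hard decisions, the sampling exponent cannot be improved uniformly in the dimension [17].

Dimension-free gains are known for functions of bounded norm in a reproducing kernel Hilbert space. There, discrepancy methods give squared error $1/s^2$, up to logarithms in some versions [2, 6, 9]. Through the Taylor series of the logistic function, this covers two labels and spread $b<\pi$. For larger spreads and two labels, some gain could be obtained by combining these methods with the polynomial approximations of [20]. We know of no earlier result that identifies the exponent, shows that the rate $1/s^2$ breaks down, or gives these rates uniformly in the number of labels.

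We describe two forms of compression, pruning and distillation, and compare their costs (Section 2). We then prove matching upper and lower bounds on their exponent, locate the transition at $b=\pi$, and apply the result to distributed training (Section 3).

## 2 Compressing a Vote of Conditional Maxent Models

This section defines the problem and the two forms of compression, and then summarizes the results.

### 2.1 Conditional Maxent Votes

Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label set, and $\Phi\colon\mathcal X\times\mathcal Y\to\mathbb R^N$ a feature map. A weight vector $\mathbf w$ defines the model $p_{\mathbf w}[y|x]\propto\exp(\mathbf w\cdot\Phi(x,y))$. Given voters $\mathbf w_1,\dots,\mathbf w_p$ and a vector $\mu$ in the simplex $\Delta_p$, their *vote* is

$$\bar p_\mu[y|x]=\sum_{k=1}^p\mu_k\,p_{\mathbf w_k}[y|x].$$

The vote has *spread at most $b$*, where $b>0$, if for some center $\mathbf w_0$,

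$$\max_k\|\mathbf w_k-\mathbf w_0\|\cdot\sup_{x,y,y'}\|\Phi(x,y)-\Phi(x,y')\|\le b. \tag{1}$$

The center may have any norm. Condition (1) implies that $e^{-b}\le p_{\mathbf w_k}[y|x]/p_{\mathbf w_0}[y|x]\le e^b$.

Given a distribution $D$ on $\mathcal X$, we measure the error of a substitute $p'$ by

$$\mathrm{KL}_D(\bar p_\mu\|p')=\mathop{\mathrm E}_{x\sim D}\sum_{y}\bar p_\mu[y|x]\log\frac{\bar p_\mu[y|x]}{p'[y|x]}.$$

### 2.2 Pruning Method

Pruning replaces $\mu$ by some $\mu'\in\Delta_p$ with at most $s$ nonzero entries. Our procedure, shown in Figure 1, uses the matrix

$$G_{(x,y),k}=\sqrt{D(x)/\bar p_\mu[y|x]}\;\,p_{\mathbf w_k}[y|x].$$

It needs no labels and no knowledge of $b$ or $\mathbf w_0$. It combines the vertex argument of Beck and Fiala [4] with multiplicative reweighting of the kind used by Reis and Rothvoss [19].

> Set $\mu'\leftarrow\mu$. While the support of $\mu'$ has size $\ell>s$:
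>
> 1. Let $J=\{k:0<\mu'_k\le2/\ell\}$, and let $M$ be the matrix with columns $\mu'_kG_{\cdot,k}$, $k\in J$.
> 2. Let $W\subseteq\mathbb R^J$ be the subspace orthogonal to $(\mu'_k)_{k\in J}$ and to the top $\lfloor|J|/4\rfloor$ right singular vectors of $M$.
> 3. Find a vertex $\mathbf z$ of $W\cap[-1,1]^J$. Negate it if it has more entries $+1$ than $-1$.
> 4. Set $\mu'_k\leftarrow\mu'_k(1+z_k)$ for $k\in J$.
>
> Return $\mu'$.

Figure 1: Pruning a vote to at most $s\ge7$ voters.

The procedure and our bound on its error depend on $D$ only through the $p\times p$ matrix $G^\top G$, which is an expectation over $x$. By Carathéodory's theorem, some finitely supported distribution gives the same matrix. We therefore assume that $D$ has finite support.

### 2.3 Distillation Method

Distillation may return any vote of $s$ maxent models over the same features. The new weight vectors can have any norm and need not be related to the original ones. We place no limit on the time spent finding them.

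### 2.4 Comparison of Prediction Costs

Let $E^{\rm prune}_s(b)$ be the error of the best pruning, in the worst case over all dimensions, label sets, distributions $D$ and votes of spread at most $b$. Let $E^{\rm dist}_s(b)$ be the error of the best distillation, with the worst case restricted to two labels. Then $E^{\rm dist}_s(b)\le E^{\rm prune}_s(b)$. The errors of two-label pruning and of general distillation lie between these two quantities.

We show that all four are $s^{-1-\alpha(b)+o(1)}$. Table 1 gives the resulting numbers of stored models. Memory and prediction time are proportional to these numbers.

| Method | Range | Models stored for error $\epsilon$ |
|---|---|---|
| Full vote [18] | all $b$ | $p$ |
| Sampling [3, 16] | all $b$ | $O(1/\epsilon)$ |
| Discrepancy methods [2, 9] | two labels, $b<\pi$ | $\tilde O(\epsilon^{-1/2})$ |
| Figure 1 | any labels, $b<\pi$ | $O(\epsilon^{-1/2})$ |
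| Figure 1 | any labels, all $b$ | $\epsilon^{-1/(1+\alpha(b))+o(1)}$ |
| Any distillation, worst case | two labels, all $b$ | at least $\epsilon^{-1/(1+\alpha(b))+o(1)}$ |

Table 1: Comparison of storage costs. Constants depend on $b$ but not on $p$, $N$ or $|\mathcal Y|$.

## 3 Theoretical Analysis

We first study how fast the singular values of a matrix of plane waves spread out as the frequency grows. We then show that this growth rate controls both the error of Figure 1 and the error of the best distillation.

Write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and $\|M\|_q=(\sum_j\sigma_j(M)^q)^{1/q}$. Throughout, $\alpha>0$ and $q$ are related by

$$q=\frac2{1+\alpha}.$$

A *configuration* consists of two finite families $(\mathbf v_i)$ and $(\mathbf u_k)$ in the unit ball of a Euclidean space of any dimension, with probability vectors $(P_i)$ and $(Q_k)$. For a function $f$ of $t\in[-1,1]$, let $[f]$ be the matrix with entries $\sqrt{P_i}\,f(\mathbf v_i\cdot\mathbf u_k)\sqrt{Q_k}$. Note that $\|[e^{\mathrm i\omega t}]\|_2=1$ for real $\omega$. Define

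$$\gamma(\alpha)=\sup\frac1\omega\log\big\|[e^{\mathrm i\omega t}]\big\|_q,\qquad \alpha(b)=\sup\{\alpha>0:\gamma(\alpha)<\pi/b\}, \tag{2}$$

where the first supremum is over all configurations and all $\omega>0$.

The proof of part (ii) below adapts the calculation of entanglement rates in [7, 8]. Related bounds for Rényi entropies appear in [15].

**Theorem 1.** *The function $\gamma$ has the following properties.*

*(i) The ratio $\gamma(\alpha)/\alpha$ is nondecreasing and at least $0.539$. For $\alpha>1$, $\gamma(\alpha)=\infty$.*

*(ii) For $\alpha\le1$,*

$$\gamma(\alpha)\le c(\alpha):=\sup_{t>0}\frac{\sinh\alpha t}{\cosh t}\le\alpha .$$

*(iii) As $\delta\downarrow0$, $\gamma(1-\delta)=1-\frac\delta2\log\frac1\delta+O(\delta)$.*

*Proof.* (i) By Hölder's inequality, $\log\|[e^{\mathrm i\omega t}]\|_q$ is convex in $1/q=(1+\alpha)/2$. It vanishes at $\alpha=0$, so its ratio to $\alpha$ is nondecreasing.

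Take both families to be $\{-1,1\}\subset\mathbb R$, with uniform probabilities. For $0<\omega<\pi/2$, the singular values are $\cos\omega$ and $\sin\omega$. Hence

$$\gamma(\alpha)\ge\frac{\log(\cos^q\omega+\sin^q\omega)}{q\,\omega}. \tag{3}$$

If $q<1$, the right side tends to infinity as $\omega\downarrow0$. For every $q<2$, Jensen's inequality shows that it is at least $\alpha h/(2\omega)$, where $h$ is the entropy of $(\cos^2\omega,\sin^2\omega)$. At $\omega=\arctan\frac12$, we have $h/(2\omega)>0.539$.

(ii) The bound $c(\alpha)\le\alpha$ follows from $\sinh\alpha t\le\alpha\sinh t$. Suppose first that $\alpha<1$, so that $q>1$. Let $X(\omega)=[e^{\mathrm i\omega t}]$, padded with zeros to be square. Let $A_l$ and $B_l$ be the diagonal matrices of the $l$th coordinates of the $\mathbf v_i$ and of the $\mathbf u_k$. Then

$$X'(\omega)=\mathrm i\sum_lA_lXB_l,\qquad\sum_lA_l^2\preceq I,\qquad\sum_lB_l^2\preceq I.$$

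At a given $\omega$, take a singular value decomposition $X=U\Sigma V^*$ and set

$$z_{jk}=\sum_l(U^*A_lU)_{jk}(V^*B_lV)_{kj}.$$

Then $z_{kj}=\overline{z_{jk}}$, and the Cauchy–Schwarz inequality gives $\sum_k|z_{jk}|\le1$ for each $j$. For $q>1$, the function $\|X\|_q^q$ is differentiable, with gradient $qU\Sigma^{q-1}V^*$. Therefore

$$\frac{d}{d\omega}\|X\|_q^q=-q\sum_{j,k}\sigma_j^{q-1}\sigma_k\operatorname{Im}z_{jk}=-\frac q2\sum_{j,k}\big(\sigma_j^{q-1}\sigma_k-\sigma_k^{q-1}\sigma_j\big)\operatorname{Im}z_{jk}.$$

Terms with $\sigma_j\sigma_k=0$ vanish. For the others, write $\sigma_j/\sigma_k=e^{2t/q}$ to get

$$\frac{|\sigma_j^{q-1}\sigma_k-\sigma_k^{q-1}\sigma_j|}{\sigma_j^q+\sigma_k^q}=\frac{\sinh\alpha|t|}{\cosh t}\le c(\alpha).$$

The derivative is thus at most $q\,c(\alpha)\|X\|_q^q$. Since $X(0)$ has rank one and norm one, $\|X(\omega)\|_q\le e^{c(\alpha)\omega}$. Letting $q\downarrow1$ gives the case $\alpha=1$, where $c(1)=1$.

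(iii) Here $q=1+\delta/2+O(\delta^2)$. With $\omega=\delta$, the right side of (3) is $\delta^{q-1}+O(\delta)$, which gives the lower bound. For the upper bound, substitute $z=e^{-2t}$ to obtain

$$c(1-\delta)\le\sup_{z>0}\frac{z^{\delta/2}}{1+z}=\Big(\frac\delta2\Big)^{\delta/2}\Big(1-\frac\delta2\Big)^{1-\delta/2}=1-\frac\delta2\log\frac1\delta+O(\delta).\qquad\square$$

To pass from plane waves to maxent models, we need a representation whose size does not grow with the number of labels. Consider a power series $h(\mathbf u)=\sum_{j\ge0}\langle T_j,\mathbf u^{\otimes j}\rangle$ with complex symmetric tensors $T_j$, and let

$$\|h\|_{\mathcal W}=\sum_j2^j\|T_j\|,$$

where $\|T_j\|$ is the Euclidean norm of the entries. This norm is submultiplicative, bounds $|h|$ on the unit ball, and satisfies $\|e^{\mathbf u\cdot\phi}\|_{\mathcal W}\le e^{2\|\phi\|}$. An *$a$-atom* is a function on the unit ball of the form

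$$\mathbf u\mapsto e^{-a\|\xi\|}\,e^{\mathrm i\xi\cdot\mathbf u}\,h(\mathbf u),\qquad\xi\in\mathbb R^N,\quad\|h\|_{\mathcal W}\le1.$$

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $0<a<\pi/b$. There is a constant $K=K(a,b)$ with the following property. For any finite family $(\phi_y)$ in $\mathbb R^N$ of diameter at most $b$, any probability vector $(\nu_y)$, and any $y$, the function*

$$g(\mathbf u)=\frac{e^{\mathbf u\cdot\phi_y}}{\sum_{y'}\nu_{y'}e^{\mathbf u\cdot\phi_{y'}}}$$

*on the unit ball equals $K$ times the expectation of a random $a$-atom.*

**Theorem 2.** *Suppose that $\gamma(\alpha)<\pi/b$. There is a constant $C=C(\alpha,b)$ such that, for every vote of spread at most $b$, every $D$ and every $s\ge7$, the output of Figure 1 satisfies*

$$\mathrm{KL}_D(\bar p_\mu\|\bar p_{\mu'})\le C\,s^{-1-\alpha}.$$

*Proof.* By Theorem 1, $\alpha\le1$, so $1\le q<2$. Write $\gamma=\gamma(\alpha)$ and fix $a\in(\gamma,\pi/b)$. After rescaling the weights and features, we may assume that the vectors $\mathbf u_k=\mathbf w_k-\mathbf w_0$ lie in the unit ball and that the features of each input have diameter at most $b$.

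*Step 1: singular values.* We claim that there is a constant $C_1=C_1(\alpha,b)$ such that

$$\big\|G\operatorname{diag}(\sqrt Q)\big\|_q\le C_1\qquad\text{for all }Q\in\Delta_p. \tag{4}$$

Index the rows by $i=(x,y)$. Let $P_i=D(x)p_{\mathbf w_0}[y|x]$ and $g_i(\mathbf u)=p_{\mathbf w_0+\mathbf u}[y|x]/p_{\mathbf w_0}[y|x]$. Up to row factors of at most $e^{b/2}$, the matrix in (4) has entries $\sqrt{P_i}\,g_i(\mathbf u_k)\sqrt{Q_k}$. Each $g_i$ has the form in Lemma 1, with $\nu=p_{\mathbf w_0}[\cdot|x]$. By convexity of the norm, it suffices to treat the case where each $g_i$ is an atom, with parameters $\xi_i$ and $h_i$.

Omit the factors $h_i$ for the moment. For an integer $n\ge0$, consider the rows with $n\le\|\xi_i\|<n+1$. They are rows of a matrix $[e^{\mathrm i(n+1)t}]$, multiplied by factors of at most $e^{-an}$. Summing over $n$ and using (2), the whole matrix has $q$-norm at most

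$$\sum_{n\ge0}e^{-an}e^{\gamma(n+1)}=\frac{e^\gamma}{1-e^{\gamma-a}}.$$

To restore the $h_i$, we use the inequality of [1]: entrywise multiplication by a matrix of inner products $\langle\mathbf a_i,\mathbf c_k\rangle$ increases a unitarily invariant norm by a factor of at most $\max_i\|\mathbf a_i\|\max_k\|\mathbf c_k\|$. If $T_j$ are the coefficients of $h_i$, then $h_i(\mathbf u_k)$ is the inner product of $(2^jT_j)_j$ and $(2^{-j}\mathbf u_k^{\otimes j})_j$. These have norms at most $1$ and $2$, which proves (4).

*Step 2: one round.* Consider a round that starts with support size $\ell\ge8$, and let $n=|J|$. Fewer than $\ell/2$ weights exceed $2/\ell$, so $n\ge\ell/2\ge4$. Hence $\dim W\ge3n/4-1\ge n/2$.

A vertex of $W\cap[-1,1]^J$ has at least $\dim W$ entries equal to $\pm1$. So at least $n/4\ge\ell/8$ entries of $\mathbf z$ equal $-1$. The updated vector lies in $\Delta_p$, and its support has size at most $7\ell/8$.

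Applying (4) with $Q$ equal to the current $\mu'$ gives $\|M\|_q\le C_1\sqrt{2/\ell}$. The round changes $G\mu'$ by $M\mathbf z$, and

$$\|M\mathbf z\|\le\sigma_{\lfloor n/4\rfloor+1}(M)\sqrt n\le\|M\|_q\,(n/4)^{-1/q}\sqrt n\le\sqrt2\,C_1(8/\ell)^{1/q}.$$

*Step 3: all rounds.* Read backwards, the starting support sizes are at least $s,(8/7)s,(8/7)^2s,\dots$. Summing the geometric series gives $\|G(\mu-\mu')\|\le180\,C_1s^{-1/q}$.

Finally, $\bar p_{\mu'}\ge e^{-2b}\bar p_\mu$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$\mathrm{KL}_D(\bar p_\mu\|\bar p_{\mu'})\le\mathop{\mathrm E}_{x\sim D}\sum_y\frac{(\bar p_\mu[y|x]-\bar p_{\mu'}[y|x])^2}{\bar p_{\mu'}[y|x]}\le e^{2b}\|G(\mu-\mu')\|^2.$$

Since $2/q=1+\alpha$, the theorem follows. □

We now prove a converse. Recovering plane waves from translates of a function is a classical device in symbolic calculus [12], and the final comparison of covering numbers follows the pattern of [17]. Tensor powers keep the dimension logarithmic in $s$, so that the freedom to choose new weight vectors is worth only logarithmic factors.

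**Theorem 3.** *Suppose that $\gamma(\alpha)>\pi/b$. Then $E_s^{\rm dist}(b)\ge s^{-1-\alpha}$ for all sufficiently large $s$.*

*Proof.* Choose $b'\in(0,b)$, a configuration in some $\mathbb R^d$, and $\omega>0$ such that $X=[e^{\mathrm i\omega t}]$ satisfies

$$\zeta:=\log\|X\|_q-\pi\omega/b'>0.$$

Since $\|X\|_q>1=\|X\|_2$, the rank of $X$ is at least two. The probability vector $\rho_j=\sigma_j(X)^q/\|X\|_q^q$, indexed by the nonzero singular values, therefore has entropy $h>0$. Below, $n$ is a large integer and implied constants do not depend on $n$ or $s$.

*Step 1: tensor powers.* Form a configuration in $\mathbb R^{nd}$ by concatenating $n$ points of the original one, dividing by $\sqrt n$, and using product probabilities. From now on, $\mathbf v_i,\mathbf u_k,P,Q$ and $[\,\cdot\,]$ refer to this configuration. Then $[e^{\mathrm in\omega t}]=X^{\otimes n}$. An inner product $\mathbf v_i\cdot\mathbf u_k$ depends only on how often each original pair of points occurs, so these inner products take only $L=n^{O(1)}$ distinct values.

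Choose nonnegative integers $n_j$ with sum $n$ and $|n_j-n\rho_j|\le1$. The product $\prod_j\sigma_j(X)^{n_j}$ is a singular value of $X^{\otimes n}$ with multiplicity at least $r=n!/\prod_jn_j!$. Since $\sigma_j(X)=\|X\|_q\,\rho_j^{1/q}$, we obtain

$$r\ge e^{nh-O(\log n)},\qquad\sigma_r(X^{\otimes n})\ge\|X\|_q^n\,e^{-nh/q-O(1)}. \tag{5}$$

*Step 2: from plane waves to the logistic function.* Let $\Lambda(z)=1/(1+e^{-z})$ and $f_\theta(t)=\Lambda(\theta+b't)-\Lambda(\theta)$. The logistic density has Fourier transform $\int\Lambda'(\theta)e^{-\mathrm i\eta\theta}d\theta=\pi\eta/\sinh\pi\eta$. Writing $f_\theta(t)=\int_0^{b't}\Lambda'(\theta+z)\,dz$ and taking $\eta=n\omega/b'$, we get

$$e^{\mathrm in\omega t}=1+\frac{\mathrm i\sinh\pi\eta}{\pi}\int_{\mathbb R}e^{-\mathrm i\eta\theta}f_\theta(t)\,d\theta. \tag{6}$$

Since $|f_\theta(t)|\le be^{b-|\theta|}$, the range $|\theta|>n^2$ contributes at most $e^{-n^2+O(n)}$ to (6).

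Regard the functions $e^{-\mathrm i\eta\theta}f_\theta$ with $|\theta|\le n^2$ as points of $\mathbb C^L$. By Carathéodory's theorem, their average is a convex combination of $2L+1$ of them. Hence

$$X^{\otimes n}=[1]+\sum_{l=1}^{2L+1}c_l\,[f_{\theta_l}]+Y,\qquad\sum_l|c_l|\le n^2e^{\pi\eta},\qquad\sigma_1(Y)\le e^{-n^2+O(n)}.$$

Let $j=\lfloor(r-2)/(2L+1)\rfloor$. Drop $Y$ and replace each $[f_{\theta_l}]$ by its best approximation of rank at most $j$. Since $[1]$ has rank one, the result has rank less than $r$. Thus

$$\sigma_r(X^{\otimes n})\le n^2e^{\pi\eta}\max_l\sigma_j([f_{\theta_l}])+\sigma_1(Y).$$

Comparing with (5), for large $n$ there is a $\theta$ such that

$$\sigma_j([f_\theta])\ge\tau:=e^{n(\zeta/2-h/q)},\qquad j\ge e^{nh-O(\log n)}. \tag{7}$$

In particular $\tau\le1$, because $|f_\theta|\le1$.

*Step 3: the hard votes.* Let $\beta=\sqrt{b^2-b'^2}$. Take inputs $x_i$ with probabilities $P_i$, labels $\pm$, and

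$$\Phi(x_i,+)=(b'\mathbf v_i,\beta),\qquad\Phi(x_i,-)=0,\qquad\mathbf w_k=(\mathbf u_k,\theta/\beta),\qquad\mathbf w_0=(0,\theta/\beta).$$

Include $\mathbf w_0$ among the voters. The spread is at most $b$, and $p_{\mathbf w_k}[+|x_i]=\Lambda(\theta+b'\mathbf v_i\cdot\mathbf u_k)$.

Let $\mathcal V\subset L^2(P)$ be the set of functions $\bar p_\mu[+|\cdot]$ as $\mu$ varies. If $\sum_k|a_k|\le1$, the function $x_i\mapsto\sum_ka_kf_\theta(\mathbf v_i\cdot\mathbf u_k)$ lies in $\mathcal V-\mathcal V$. To see this, use the positive and negative parts of $(a_k)$ as the weights of two votes, and give the remaining mass of each to $\mathbf w_0$.

Taking $a_k=\sqrt{Q_k}\,z_k$ with $\|\mathbf z\|\le1$ shows that $\mathcal V-\mathcal V$ contains an isometric copy of the image of the unit ball under $[f_\theta]$. By (7), it contains a $j$-dimensional ball of radius $\tau$.

*Step 4: counting.* Haussler [10] showed that a class of $[0,1]$-valued functions of pseudo-dimension $V$ has an $\epsilon$-net in $L^1(P)$ of size at most $e(V+1)(2e/\epsilon)^V$. Such a net is a $\sqrt\epsilon$-net in $L^2(P)$. The functions $p_{\mathbf w}[+|\cdot]$, with $\mathbf w\in\mathbb R^{nd+1}$ unrestricted, have pseudo-dimension at most $nd+1$. Discretizing the simplex as well, we find that the votes of $s$ arbitrary models have a $\tau/8$-net in $L^2(P)$ of size $e^{O(sn^2)}$.

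Suppose that every member of $\mathcal V$ is within $\tau/8$ of such a vote. Then $\mathcal V-\mathcal V$ is covered by $e^{O(sn^2)}$ balls of radius $\tau/2$. By volume, at least $2^j$ balls are needed. By (7), this forces $s\ge e^{nh}n^{-C_2}$ for some constant $C_2$.

Given a large $s$, let $n$ be the least integer with $e^{nh}n^{-C_2}>s$. Then $e^{nh}=s^{1+o(1)}$, and some member of $\mathcal V$ is at distance at least $\tau/8$ from every vote of $s$ models. Pinsker's inequality gives

$$E_s^{\rm dist}(b)\ge\tau^2/32=s^{-1-\alpha+\zeta/h+o(1)},$$

which exceeds $s^{-1-\alpha}$ for large $s$. □

The three theorems combine to give the main result.

**Theorem 4.** *For every $b>0$, both $E_s^{\rm prune}(b)$ and $E_s^{\rm dist}(b)$ equal $s^{-1-\alpha(b)+o(1)}$ as $s\to\infty$. Moreover:*

*(i) If $b\le\pi$, then $\alpha(b)=1$. If $b<\pi$, then $E_s^{\rm prune}(b)=O(s^{-2})$.*

*(ii) If $b>\pi$, then $\alpha(b)<1$ and $\pi/b\le\alpha(b)\le5.83/b$.*

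*(iii) As $b\downarrow\pi$, $1-\alpha(b)\sim2\eta/\log(1/\eta)$, where $\eta=1-\pi/b$.*

*(iv) $\liminf_{b\to\infty}b\,\alpha(b)\ge4.74$.*

*Proof.* The ratio $\gamma(\alpha)/\alpha$ is positive and nondecreasing. Hence $\gamma(\alpha)<\pi/b$ for $\alpha<\alpha(b)$, and $\gamma(\alpha)>\pi/b$ for $\alpha>\alpha(b)$. Theorems 2 and 3 now give the first statement.

Part (i) and the two-sided bound in (ii) follow because $0.539\,\alpha\le\gamma(\alpha)\le\alpha$ on $(0,1]$ and $\gamma=\infty$ beyond. By Theorem 1(iii), $\gamma(\alpha)\to1$ as $\alpha\uparrow1$, so $\alpha(b)<1$ whenever $b>\pi$. Inverting the same expansion gives (iii). For (iv), note that $c(\alpha)/\alpha\to\sup_{t>0}t/\cosh t=0.66274\ldots$ as $\alpha\downarrow0$. □

For example, $c(1/2)=1/\sqrt8$. The rate $s^{-3/2}$ is therefore attained for every $b<\sqrt8\,\pi\approx8.89$, while no method attains it for $b>11.66$. The constant $\pi$ enters as the distance from the real axis to the poles of the logistic function. Theorem 4 shows that these poles limit every method of compressing a vote into fewer maxent models, including methods that make no use of Taylor series.

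We now return to distributed training. Suppose that $\|\Phi(x,y)\|\le R$. Let each $\mathbf w_k$ minimize $\lambda\|\mathbf w\|^2$ plus the average log loss on a subsample of $m$ i.i.d. points, with all subsamples drawn from the same distribution.

**Corollary 1.** *Let $0<\delta<1$ and suppose that $m\ge(R^2/\lambda)^2\big(1+\sqrt{\log(p/\delta)}\big)^2$. With probability at least $1-\delta$, for all $\mu$, $D$ and $s\ge7$, Figure 1 returns at most $s$ voters with error at most $C/s^2$, where $C$ is an absolute constant.*

*Proof.* Let $\mathbf w^\star$ minimize the regularized expected loss. Theorem 2 of [18] states that, for each $k$, with probability at least $1-\delta'$,

$$\|\mathbf w_k-\mathbf w^\star\|\le\frac{\sqrt2\,R}{\lambda\sqrt m}\Big(1+\sqrt{\log(1/\delta')}\Big).$$

Take $\delta'=\delta/p$ and a union bound. The features have diameter at most $2R$, so the spread is at most $2\sqrt2<\pi$. Apply our Theorem 2 with $\alpha=1$ and $b=2\sqrt2$. □

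For smaller subsamples, the same argument bounds the spread by $b=2\sqrt2\,R^2(1+\sqrt{\log(p/\delta)})/(\lambda\sqrt m)$, and Theorem 2 applies with any $\alpha<\alpha(b)$.

## 4 Conclusion

A vote of maxent models with bounded spread can be compressed polynomially faster than by sampling, whatever the number of voters, features and labels. Up to spread $\pi$, error $\epsilon$ takes $\epsilon^{-1/2+o(1)}$ models. Past $\pi$ the exponent worsens immediately, and it approaches that of sampling as the spread grows. At every spread, pruning achieves the same worst-case exponent as distillation.

For $b>\pi$, we have characterized $\alpha(b)$ through (2) and bounded it, but we have not found a closed form. Our constant in Theorem 2 is large: it is doubly exponential in $b$, and it diverges as $\gamma(\alpha)$ approaches $\pi/b$. Finally, the lower bound is a worst case over votes of a given spread, and votes trained on large i.i.d. subsamples may be easier to compress.

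## A Proof of Lemma 1

*Proof.* We replace the partition function by one with a bounded number of labels, expand its inverse powers in plane waves, and correct the error with a geometric series.

Fix $a'\in(a,\pi/b)$, and set $c=\cos(a'b/2)>0$ and $r=\lceil4e^{8b}/c^2\rceil$. Translating all the $\phi_y$ by the same vector does not change $g$, so we may assume that $\|\phi_y\|\le b$ for every label.

Let $Z(\mathbf u)=\sum_{y'}\nu_{y'}e^{\mathbf u\cdot\phi_{y'}}$. Draw labels $y_1,\dots,y_r$ independently from $\nu$, and let $Z_0(\mathbf u)=\frac1r\sum_le^{\mathbf u\cdot\phi_{y_l}}$. The empirical mean of the tensors $\phi_{y_l}^{\otimes j}$ has expected distance at most $b^j/\sqrt r$ from its expectation. Thus

$$\mathrm E\,\|Z-Z_0\|_{\mathcal W}\le\sum_j\frac{(2b)^j}{j!\,\sqrt r}=\frac{e^{2b}}{\sqrt r}.$$

Fix a draw that meets this bound. Translate the features again so that $\sum_l\phi_{y_l}=0$. This multiplies $Z-Z_0$ by a function of $\mathcal W$-norm at most $e^{2b}$. The new origin lies in the convex hull of the features, so we still have $\|\phi_y\|\le b$. Now

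$$\|Z-Z_0\|_{\mathcal W}\le c/2,\qquad Z_0(\mathbf u)\ge1\quad\text{for all }\mathbf u\in\mathbb R^N, \tag{8}$$

where the second inequality is Jensen's.

Let $F$ be a subspace of dimension $d\in\{1,\dots,r\}$ containing the sampled features, and let $\Pi$ be the orthogonal projection onto $F$. Then $Z_0(\mathbf u)=Z_0(\Pi\mathbf u)$. For $\mathbf u,\mathbf v\in F$ with $\|\mathbf v\|\le a'$, the phases $\mathbf v\cdot\phi_{y_l}$ lie in an interval of length $a'b<\pi$. Therefore

$$|Z_0(\mathbf u+\mathrm i\mathbf v)|\ge c\,Z_0(\mathbf u)\ge c.$$

It follows that $\psi_n(\mathbf u)=e^{-\mathbf u\cdot\mathbf u/2}Z_0(\mathbf u)^{-n}$ extends holomorphically to a neighborhood of this tube, and that on the tube

$$|\psi_n(\mathbf u+\mathrm i\mathbf v)|\le c^{-n}e^{a'^2/2}e^{-\|\mathbf u\|^2/2}.$$

Write $\psi_n(\mathbf u)=\int_F\hat\psi_n(\xi)e^{\mathrm i\xi\cdot\mathbf u}d\xi$. In the integral defining $\hat\psi_n(\xi)$, shift the contour by $-\mathrm ia'\xi/\|\xi\|$. This gives

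$$|\hat\psi_n(\xi)|\le(2\pi)^{-d/2}c^{-n}e^{a'^2/2}e^{-a'\|\xi\|}.$$

Since $a'>a$ and $d\le r$, there is a constant $K_0=K_0(a,b)$ such that

$$\int_F|\hat\psi_n(\xi)|\,e^{a\|\xi\|}\,d\xi\le K_0\,c^{-n}\qquad\text{for all }n\ge1. \tag{9}$$

By (8), the series $1/Z=\sum_{n\ge0}(Z_0-Z)^nZ_0^{-n-1}$ converges on the unit ball. Hence

$$g(\mathbf u)=\sum_{n\ge0}\int_Fh_n(\mathbf u)\,\hat\psi_{n+1}(\xi)\,e^{\mathrm i\xi\cdot\mathbf u}\,d\xi,\qquad h_n(\mathbf u)=e^{\mathbf u\cdot\phi_y}\,e^{\|\Pi\mathbf u\|^2/2}\,(Z_0(\mathbf u)-Z(\mathbf u))^n.$$

The quadratic $\|\Pi\mathbf u\|^2/2$ has $\mathcal W$-norm $2\sqrt d$, so $\|h_n\|_{\mathcal W}\le e^{2b+2\sqrt r}(c/2)^n$. Each integrand is an $a$-atom multiplied by the nonnegative weight $\|h_n\|_{\mathcal W}\,|\hat\psi_{n+1}(\xi)|\,e^{a\|\xi\|}$. By (9), the total weight is at most

$$K=2K_0\,e^{2b+2\sqrt r}/c,$$

which depends only on $a$ and $b$. Dividing the weights by $K$ and giving the remaining probability to the zero atom completes the proof. □
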